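# Smallest Directed Spanning Trees with a Degree Constraint Away from the Root

Claude

*Autonomous unpublished manuscript*

**Abstract.** A directed graph has integer edge costs, a root $r$ and a second vertex $v$. We want a smallest spanning tree rooted at $r$ in which $v$ has exactly $q$ children. Gabow and Tarjan solved the case $v=r$, where the optimum cost is convex in $q$. For $v\ne r$ the optimum costs can form any sequence, and the only earlier exact algorithms we know of are pseudopolynomial.

We give a deterministic, strongly polynomial algorithm that uses $O(n^7)$ arithmetic operations on a graph with $n$ vertices. More generally, for fixed $k$, a smallest directed spanning tree with exactly $q$ green edges can be found in strongly polynomial time if $k$ vertices cover the green edges. The same holds for a smallest forest, or edge set, of prescribed cardinality that connects a fixed number of terminals.

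The main tool is a selection theorem. It reduces a family of competing partial solutions to at most $q$ members, without knowing how they will be completed.

**Key Words.** directed spanning tree, arborescence, degree constraint, color constraint, matroid intersection, strongly polynomial algorithm, representative family.

## 1. Introduction.

Prescribing the degree of one vertex is among the simplest side constraints on a spanning tree. Gabow and Tarjan [GT] treat this constraint twice. In undirected graphs they allow any vertex to be constrained, while in directed graphs they constrain the root. This paper asks what happens at any other vertex of a directed graph. That is, we seek a smallest spanning tree directed away from $r$ in which a given vertex $v\neq r$ has exactly $q$ children.

Like the root-constrained problem, this is an intersection problem for three matroids. The two problems behave quite differently, however. At the root, a sequence of increasingly expensive swaps passes through an optimum tree for every feasible degree [GT, Section 7]. This leads to time $O(m+n\log n)$ on a graph with $n$ vertices and $m$ edges [GGST]. Away from the root the tree must first reach $v$, and no vertex on that path can be a child of $v$. We shall see that this destroys convexity.

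The problem can be solved by determinants. Barahona and Pulleyblank [BP] use the matrix-tree theorem to find directed spanning trees of an exact weight, and that weight can encode both a cost and a degree. Ardra, Babu, Krithika and Rajendraprasad [ABKR] develop the determinant method for any fixed number of colors, including a minimum-cost version that they describe as polynomial. A determinant carries costs as exponents, so we understand these bounds to be polynomial in the magnitude of the costs rather than in their length. Rounding methods allow degree bounds at all vertices, but may violate them [BKN]. We know of no earlier exact polynomial algorithm for our problem when the costs are written in binary.

Section 2 introduces the problem that we actually solve. It asks for a smallest directed forest with a given number of edges in which given terminals are joined to the root. Without terminals this is essentially the root-constrained problem (see also [B]).

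Section 3 proves the selection theorem. It plays the role that representative families play in algorithms for long paths [M, FLPS]. Those families are exponentially large in general. Ours have at most $q$ members, because a partial solution that collides with its completion can be repaired. We also show that the bound $q$ is best possible within a factor of two.

Section 4 solves the forest problem. The algorithm repeatedly eliminates a vertex, using the min-plus form of the star-mesh transformation that Fomin, Grigoriev and Koshevoy [FGK] apply to directed spanning trees. The elimination fails only if an optimum forest consists entirely of paths from the terminals. In that case a dynamic program, pruned by the selection theorem, finds an optimum.

Section 5 deduces the bound $O(n^5(q+1)^2)$ for a degree constraint at any one vertex. It also finds a smallest directed spanning tree with exactly $q$ green edges in time $n^{O(k)}$, provided $k$ vertices cover the green edges. Section 6 treats two problems of connecting a fixed number of terminals with exactly $\ell$ edges.

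All our algorithms are deterministic. Constraints of the form "at most $q$" or "at least $q$" are handled by trying each admissible value. We do not settle arbitrary colorings, or separate degree constraints at two vertices.

## 2. Forest Preliminaries.

We write $S+x$ for $S\cup\{x\}$, $S-x$ for $S\setminus\{x\}$, and $\alpha^+$ for $\max\{\alpha,0\}$. A function on elements extends to sets by summation. "Smallest" refers to cost. Costs are integers of either sign, and time bounds count arithmetic operations and comparisons.

From now on we reverse the edges of our trees, so that each edge $(x,y)$ goes from a child $x$, its *tail*, to a parent $y$, its *head*. Let $V$ be the set of vertices other than $r$, and let $n=|V|$. A *forest* is a set of edges with distinct tails and no directed cycle. The set of tails of $F$ is $t(F)$. A vertex of $V-t(F)$ is *open* in $F$. We say $x$ *leads to* $y$ if $F$ contains a path, possibly empty, from $x$ to $y$.

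An instance of the *forest problem* has a cost $c(x,y)$ for every $x\in V$ and $y\in V+r-x$. It also has a partition of $V$ into *terminals* $K$ and *nonterminals* $W$, and an integer $q$ with $0\le q\le |W|$. A forest is *feasible* if every terminal leads to $r$ and exactly $q$ vertices are open. An *optimum* is a smallest feasible forest. We put $\kappa=|K|$ and $N(F)=t(F)\cap W$.

There is no loss in assuming that all edges are present. If the given costs have absolute value at most $\Delta$, give each missing edge cost $2n\Delta+1$. An optimum then avoids the missing edges whenever that is possible.

We make two normalizations. The first concerns ties. An instance is *separated* if, for some modulus, two edges leaving nonterminals have congruent costs exactly when they have the same tail. To achieve this, number $V$ from $0$ to $n-1$, multiply every cost by $n^2$, and add the number of the tail. The added terms total less than $n^2$ in any forest. So an optimum for the new costs is an optimum for the old ones.

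The second concerns branching. The *spine* of a feasible forest is the union of its paths from the terminals to $r$. The forest is *plain* if no nonterminal is the head of two spine edges. An instance is *plain* if it has a plain optimum.

**Lemma 2.1.** An instance with $\kappa\le1$ is plain. Any other instance can be made plain, without changing the optimum cost, by turning at most $\kappa-1$ nonterminals into terminals.

**Proof.** If $\kappa\le 1$ the spine is a path. Otherwise the spine of an optimum $F$ is a tree with at most $\kappa$ leaves, so at most $\kappa-1$ of its vertices are entered twice. Make the nonterminals among these into terminals. This creates no new feasible forest, and $F$ becomes plain. □

## 3. The Selection Theorem.

This section does not involve graphs. Let $Y$ be a finite set whose elements $x$ have integer weights $p(x)$. One element $u$ has weight $0$, and the others have positive weight. Let $\mathcal A$ be a nonempty finite family of *items*. Each item $A$ has a cost $c(A)$ and occupies a set $N(A)\subseteq Y-u$. All the sets $N(A)$ have the same cardinality. The *toll* of $A$ is
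$$\tau(A)=c(A)-p(N(A)).$$
Fix an integer $q\ge1$.

In the application an item is the first part of a spine. The rest of the spine leaves some set $X$ of vertices free. The item may be combined with any $q$ open vertices that it does not occupy in $X$, and each open vertex saves its weight. The difficulty is that $X$ is unknown.

**Definition 3.1.** Let $A$ be an item and let $U$ be a $q$-element subset of $Y-N(A)$ containing $u$. Put $X=N(A)\cup U$. The pair $(A,U)$ is *stable* if
$$\tau(A)-p(U)\le\tau(C)-p(U')$$
for every item $C$ and every $q$-element set $U'\subseteq X-N(C)$.

The rival $C$ need not satisfy $N(C)\subseteq X$. This is what makes stability a strong condition.

We associate with each item the function
$$\phi_A(z)=\tau(A)\,z+\sum_{x\in N(A)}(p(x)z-1)^+,\qquad z\ge0 .$$
Here $1/z$ acts as a threshold on the weights, as in the familiar formula for the sum of the $q$ largest numbers in a set [OT]. Let $z_0=0$, and let $z_1<\dots<z_h$ be the distinct reciprocals of the positive weights. Each $\phi_A$ vanishes at $0$, is linear between consecutive $z_i$, and has slope $c(A)$ beyond $z_h$. All derivatives below are right derivatives.

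For a stable pair $(A,U)$ define
$$g_0(z)=\phi_A(z)+\sum_{x\in U}(1-p(x)z)^+ .$$
Then $g_0(0)=q$. Also $g_0\ge\phi_A+1$, since $u\in U$, with equality beyond $z_h$.

**Lemma 3.1.** Let $(A,U)$ be stable and let $C$ be any item.

(a) If $\phi_C<g_0$ throughout $[0,z]$, then $g_0'(z)\le\phi_C'(z)$.

(b) If $\phi_C<g_0$ throughout $[0,\infty)$, then $N(C)\subseteq X$ and $c(C)=c(A)$.

**Proof.** Put $Z=X-N(C)$ and $D=N(C)-X$. Since $|N(C)|=|N(A)|$, we have $|Z|=q+|D|$. Let $U'$ consist of $q$ heaviest elements of $Z$, and let $\theta$ be the least weight in $U'$. Put $\zeta=1/\theta$, with $\zeta=\infty$ if $\theta=0$. Stability gives
$$\delta:=\tau(C)-\tau(A)+p(U)\ \ge\ p(U').$$
The identity $(1-\alpha)^+=1-\alpha+(\alpha-1)^+$ gives
$$g_0(z)-\phi_C(z)=q-\delta z+\sum_{x\in Z}(p(x)z-1)^+-\sum_{x\in D}(p(x)z-1)^+. \tag{1}$$

For $z<\zeta$, only elements heavier than $\theta$ contribute to the derivative of the first sum. They all lie in $U'$. The second sum is nondecreasing. So the derivative of (1) is at most $-\delta+p(U')\le0$.

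If $\zeta$ is finite, the first sum equals $p(U')\zeta-q$ at $z=\zeta$. So the value of (1) there is at most $(p(U')-\delta)\zeta\le0$. Hence the hypothesis of (a) forces $z<\zeta$, and (a) follows.

The hypothesis of (b) forces $\theta=0$. Then $Z$ has fewer than $q$ elements of positive weight, so $|Z|\le q$ and $D=\emptyset$. Beyond $z_h$ the function (1) has slope $c(A)-c(C)$. It is nonincreasing and stays positive, so this slope is $0$. □

Thus $g_0$ is a curve that never rises faster than any item that has stayed below it. We cannot compute $g_0$, since it depends on $U$. Instead we trace $q$ curves with a similar property, each determined by its starting height.

```
    procedure SELECT(𝒜);
    begin
1.  for b := 0 to q−1 do
        begin
2.      L := 𝒜; y := b;
3.      for i := 0 to h−1 do
            begin
4.          y := y + min{ φ_C(z_{i+1}) − φ_C(z_i) | C ∈ L };
5.          delete from L every C with φ_C(z_{i+1}) > y;
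            end;
6.      output an item of L with smallest cost c;
        end
    end SELECT;
```

An item attaining the minimum in line 4 survives line 5, so $L$ is never empty.

**Theorem 3.1 (Selection Theorem).** SELECT outputs at most $q$ items. For every stable pair $(A,U)$, some output item $C$ has $N(C)\subseteq N(A)\cup U$ and $c(C)=c(A)$. If $Y$ is sorted by weight, the time is $O(q\,|\mathcal A|\,|Y|)$.

**Proof.** The values $\phi_C(z_i)$ for one item can be tabulated in time $O(|Y|)$. This gives the time bound.

Consider the iteration for a given $b$. Let $\xi$ be the function that interpolates linearly the values of $y$ at $z_0,\dots,z_h$, and that continues with slope equal to the cost of the output item. Call $C$ *alive at* $z$ if $\phi_C\le\xi$ throughout $[0,z]$. When the procedure reaches $z_i$, the list $L$ consists of the items alive at $z_i$. An item attaining the minimum in line 4 stays alive through $z_{i+1}$, and the output item is alive everywhere. Hence for all $z\geq 0$,
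$$\xi'(z)=\min\{\phi_C'(z)\mid C\text{ is alive at }z\}. \tag{2}$$

Now fix a stable pair $(A,U)$. Call a continuous piecewise linear function $g$ on $[0,\infty)$ a *ceiling* if

(i) $\phi_A+1\le g\le g_0$, and

(ii) $g'(z)\le\phi_C'(z)$ whenever an item $C$ has $\phi_C<g$ throughout $[0,z]$.

By Lemma 3.1(a), $g_0$ is a ceiling. Among the ceilings with an integer value at $0$, choose $g$ with $g(0)$ least. By (i), $g(0)=b+1$ for some $b$ with $0\le b\le q-1$. Let $\xi$ be the function for this $b$. We claim that $\xi<g$ everywhere.

Suppose not, and let $\zeta>0$ be the first point where $\xi=g$. An item alive at a point $z<\zeta$ lies strictly below $g$ on $[0,z]$. So (ii) and (2) give $g'(z)\le\xi'(z)$. Therefore $g-\xi\le1$ on $[0,\zeta]$, and (i) shows that $A$ is alive at $\zeta$. By (2), $\xi-\phi_A$ is nonincreasing on $[0,\zeta]$. Its value at $\zeta$ is $g(\zeta)-\phi_A(\zeta)\ge1$. Thus
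$$\phi_A+1\le\xi\le g\quad\text{on }[0,\zeta].$$

Let $\tilde g$ agree with $\xi$ up to $\zeta$ and with $g$ afterwards. We have just shown that $\tilde g$ satisfies (i). It satisfies (ii) for $z<\zeta$ by (2). It satisfies (ii) for $z\ge\zeta$ because $g$ does and $\tilde g\le g$. So $\tilde g$ is a ceiling with $\tilde g(0)=b$, contrary to the choice of $g$. This proves the claim.

The item $C$ output for this $b$ therefore satisfies $\phi_C\le\xi<g\le g_0$ everywhere. Lemma 3.1(b) completes the proof. □

We close the section by showing that the output cannot be much shorter.

**Lemma 3.2.** For every $q\ge 1$ there is a family in which any output with the property of Theorem 3.1 has at least $\lceil q/2\rceil$ items.

**Proof.** Put $d=q-1$. Besides $u$, let $Y$ contain elements $a_1,\dots,a_d,s_1,\dots,s_d$ of weight $10$ and $b_1,\dots,b_d$ of weight $1$. For each even $i$ with $0\le i\le d$, let $A_i$ occupy $\{a_1,\dots,a_i,b_{i+1},\dots,b_d\}$ and have toll $-6i$. Let $U_i=\{u,s_1,\dots,s_i,a_{i+1},\dots,a_d\}$.

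For $j>i$, the rival $A_j$ saves $6(j-i)$ in toll. Its only choice of $U'$ weighs $9(j-i)$ less than $U_i$. For $j<i$, the rival pays at least $12$ more in toll, and no $q$-element set outweighs $U_i$ by more than $10$. So every pair $(A_i,U_i)$ is stable. The costs $c(A_i)=d+3i$ are distinct, so every item must be output. □

## 4. Forests with Terminals.

This section solves the forest problem. Consider a separated instance $I$ with $|W|>q$. Let $e=(u,w)$ be a smallest edge leaving a nonterminal. Every feasible forest has exactly $|W|-q$ edges leaving nonterminals, so we may subtract $c(e)$ from all such edges. We call this *shifting* the instance. The instance remains separated, and now
$$c(e)=0,\qquad c(u,y)\ge0,\qquad c(x,y)>0\ \text{ for }x\in W-u. \tag{3}$$
Sections 4.1 and 4.2 assume (3). The first treats optima in which $u$ is a tail, and the second treats optima in which $u$ is open.

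### 4.1. Eliminating a Vertex.

Let $I/u$ be the instance on $V-u$ with the same $K$ and $q$, and with costs
$$c^*(x,y)=\min\{c(x,y),\ c(x,u)+c(u,y)\}.$$
It is separated, since every $c(u,y)$ is congruent to $c(e)=0$. This is the transformation of [FGK]. We must check that it respects terminals, open vertices and plainness.

**Lemma 4.1.** A feasible forest $F^*$ of $I/u$ can be converted in time $O(n)$ into a feasible forest $F$ of $I$ with $c(F)\le c^*(F^*)$.

**Proof.** Call an edge of $F^*$ *composite* if $c^*<c$ on it. If there is no composite edge, take $F=F^*+e$.

Otherwise choose a composite edge $(x_0,y_0)$ with no composite edge on the path onward from $y_0$. If some composite edge lies in the tree of $r$, make the choice in that tree. Replace every composite edge $(x,y)$ by $(x,u)$, and add $(u,y_0)$. By (3), the cost is at most $c^*(F^*)$.

The path from $y_0$ is unchanged. Every other path is either unchanged or reaches $u$ and then $y_0$. So there is no cycle. If the path from a terminal changes, then $y_0$ leads to $r$. The open vertices are the same as before, so $F$ is feasible. □

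**Lemma 4.2.** If $F$ is a plain feasible forest of $I$ with $u\in t(F)$, then $I/u$ has a plain feasible forest of cost at most $c(F)$.

**Proof.** Let $(u,y)\in F$. If $u$ has no children, delete this edge. Otherwise choose a child $x_0$ of $u$ as follows. If $w$ leads to $u$, take the child on the path from $w$. If not, take the child on the spine when there is one, and any child otherwise.

Delete $u$, direct $x_0$ to $y$, and direct the other children to $w$. (None of these other children is $w$ itself.) Since $c(u,w)=0$, the new cost under $c^*$ is at most $c(F)$. The path from $y$ is unchanged. The path from $w$ is either unchanged or reaches $x_0$ and then $y$. So there is no cycle. The open vertices are unchanged.

If $u$ is not on the spine, the spine is unchanged. Otherwise exactly one child $x_1$ of $u$ is on the spine, since $F$ is plain. If $x_1=x_0$, the new spine simply bypasses $u$. If $x_1\ne x_0$, then $w$ leads to $u$ through $x_0$. No vertex of the path from $w$ to $x_0$ is on the old spine, because $x_0$ is not. The new spine has this path in place of $u$. In each case the new forest is feasible and plain. □

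### 4.2. Growing the Spine.

Assume now that $q\ge1$.

**Lemma 4.3.** An optimum $P$ in which $u$ is open equals its own spine.

**Proof.** Suppose $P$ has edges outside the spine. Their tails are in $W-u$, so their costs are positive. If $w$ leads to $u$, the edge leaving $w$ is such an edge, and we remove it. Otherwise we remove any such edge. Adding $e$ now gives a smaller feasible forest, a contradiction. □

With one terminal, $P$ is therefore a smallest path with a prescribed number of edges. Finding such a path is NP-hard in general. Here we also know that $P$ is no more expensive than any shorter path padded with extra edges. We convert this knowledge into stability.

**Definition 4.1.** A *stem* is a forest $A$, not incident to $u$, that can be partitioned into paths called *segments* as follows. Each segment starts at a terminal and has only nonterminals in its interior. Each segment ends in $K+r$, except that one may end at a nonterminal outside $t(A)$. That nonterminal is the *tip* of $A$; if there is none, the tip is $r$. The *type* of a stem with tip $a$ is $(t(A)\cap K,\ a,\ |N(A)|)$.

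The weights used to compare stems depend on the tip. For $a\in W-u+r$, put $Y_a=W-a$. Let $T_a$ be a smallest forest that contains $e$ and has $t(T_a)=Y_a$. To find it, merge $K+r+a$ into one root, delete the edges other than $e$ that leave $u$, and compute a minimum directed spanning tree. This takes time $O(n^2)$ [T, CFM].

Let $p_a(x)$ be the cost of the edge of $T_a$ leaving $x$. By (3), $p_a(u)=0$ and the other weights are positive. So any nonempty family of stems of one type $(S,a,j)$ is a family of items, in the sense of Section 3, on $Y_a$ with weights $p_a$.

**Lemma 4.4.** Let $R$ be a path with $t(R)\subseteq Y_a-u$ that ends in $K+r+a$. Then $c(R)\ge p_a(t(R))$.

**Proof.** In $T_a$, replace the edges leaving $t(R)$ by $R$. A cycle would have to use an edge of $R$, but these edges lead to a vertex that is not a tail. So the result is a forest. It contains $e$ and has tail set $Y_a$, so it costs at least $c(T_a)$. □

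Say that a forest $B$ *fits* the type $(S,a,j)$ if every tail of $B$ leads to $r$ in $B$, $t(B)\cap K=K-S$, and $a\in t(B)+r$. A stem of this type may share nonterminals with $B$. The next lemma repairs such collisions.

**Lemma 4.5.** Let $C$ be a stem with tip $a$, let $B$ fit its type, and put $X=W-t(B)$. For every $q$-element set $U'\subseteq X-N(C)$ there is a feasible forest of cost at most
$$c(B)+\tau(C)+p_a(X)-p_a(U').$$
If $N(C)\subseteq X$ and $|X-N(C)|=q$, then $B\cup C$ is itself feasible.

**Proof.** If a segment of $C$ has a tail in $t(B)$, cut the segment at the first such vertex and discard the remainder $R$. That vertex is not the start of the segment, since $B$ fits. So Lemma 4.4 applies to $R$. If $C_0$ denotes the edges of $C$ that are kept, it follows that
$$c(C_0)-p_a(N(C_0))\le\tau(C). \tag{4}$$

The tails of $C_0$ and $B$ are disjoint and include all terminals. Every head of $C_0$ lies in $t(C_0)\cup t(B)+r$, and $C_0$ has no cycle. So every tail of $B\cup C_0$ leads to $r$.

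We have $N(C_0)\subseteq X-U'\subseteq Y_a$. Give each vertex of $X-U'-N(C_0)$ its edge in $T_a$. A cycle cannot meet a vertex that leads to $r$, and it cannot lie within $T_a$. So the result is a feasible forest with open set $U'$. Its cost is
$$c(B)+c(C_0)+p_a(X)-p_a(U')-p_a(N(C_0)),$$
and (4) gives the bound. In the last case of the lemma, take $U'=X-N(C)$. Then nothing is cut and nothing is added. □

The following procedure builds stems one edge at a time. A feasible forest has $n-q$ edges.

```
    procedure GROW(I);
    begin
1.  for each a ∈ W − u + r do compute T_a and sort Y_a by p_a;
2.  L_0 := { the empty stem };
3.  for i := 1 to n−q do
        begin
4.      form all stems A + f, where A ∈ L_{i−1} and f is an edge not in A;
5.      group these stems by type;
6.      let L_i consist of the outputs of SELECT on the groups;
        end;
7.  return a smallest feasible forest in L_{n−q}, if there is one
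    end GROW;
```

**Lemma 4.6.** If $I$ has a plain optimum in which $u$ is open, GROW returns an optimum. On any instance its time is $2^{O(\kappa)}\cdot O(n^4q^2)$.

**Proof.** Let $P$ be such an optimum. By Lemma 4.3 it equals its spine, so it is not incident to $u$. Since it is plain, it splits into edge-disjoint segments, one from each terminal to the next vertex of $K+r$.

List the segments in nonincreasing order of the number of edges between their starting terminals and $r$. List the edges of each segment in path order. This gives a sequence $f_1,\dots,f_{n-q}$. Put $P_i=\{f_1,\dots,f_i\}$ and $B_i=P-P_i$. Each edge precedes all later edges on its path to $r$. Hence $P_i$ is a stem and $B_i$ fits its type.

We show by induction that $L_i$ contains a stem $A_i$, of the same type as $P_i$, such that $A_i\cup B_i$ is an optimum. This is clear for $i=0$.

Let $i\geq 1$ and $A=A_{i-1}+f_i$. Then $A\cup B_i$ is an optimum. It has $n-q$ edges with distinct tails, so $A$ and $B_i$ have disjoint tail sets. The edge $f_i$ leaves the tip of $A_{i-1}$ if that tip is a nonterminal, and otherwise it starts a new segment. Its head lies in $t(B_i)+r$. So $A$ is a stem of the same type as $P_i$, and line 4 forms it.

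Let $a$ be the tip of $A$. Put $X=W-t(B_i)$ and $U=X-N(A)$. Then $U$ is the open set of $A\cup B_i$, so $|U|=q$ and $u\in U$. The optimum cost is
$$c(B_i)+c(A)=c(B_i)+\tau(A)+p_a(X)-p_a(U).$$
Comparing this with Lemma 4.5 shows that $(A,U)$ is stable in its group. By the Selection Theorem, $L_i$ contains a stem $C$ of the same type with $N(C)\subseteq X$ and $c(C)=c(A)$. By the last statement of Lemma 4.5, $C\cup B_i$ is feasible. So it is an optimum, and we take $A_i=C$. The case $i=n-q$ proves correctness.

Now we estimate the time. There are $O(2^\kappa n^2)$ types, and a type determines the number of edges. So the lists contain $O(2^\kappa n^2q)$ stems in all. In line 4 the tail of $f$ is a terminal or the tip of $A$, so a stem has at most $(\kappa+1)n$ extensions. Each extension takes time $O(n)$ to form and $O(qn)$ in SELECT. Line 1 takes time $O(n^3)$. The bound follows. □

### 4.3. The Complete Algorithm.

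The main procedure is called with a separated instance.

```
    procedure SOLVE(I);
    begin
1.  if |W| = q then return a minimum spanning tree of K + r directed to r;
2.  choose e = (u,w) and shift I so that (3) holds;
3.  convert SOLVE(I/u) into a forest F of I by Lemma 4.1;
4.  if q > 0 and GROW(I) returns a forest smaller than F
        then replace F by that forest;
5.  return F
    end SOLVE;
```

**Theorem 4.1.** The forest problem with at most one terminal can be solved in time $O(n^5(q+1)^2)$. With $\kappa\ge1$ terminals it can be solved in time $n^{O(\kappa)}$. For fixed $\kappa$ the algorithm is strongly polynomial.

**Proof.** SOLVE always returns a feasible forest. We show by induction on $|W|$ that it returns an optimum when $I$ is plain. If $|W|=q$, all nonterminals are open and line 1 is correct.

Otherwise let $P$ be a plain optimum. If $u$ is open in $P$, line 4 leaves $F$ an optimum, by Lemma 4.6. If $u\in t(P)$, Lemma 4.2 gives a plain feasible forest of $I/u$ costing at most $c(P)$. By Lemma 4.1 this forest is an optimum of $I/u$. So $I/u$ is plain, and by induction line 3 produces an optimum of $I$.

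There are at most $n$ calls to GROW, and each level of the recursion does $O(n^2)$ other work. For $\kappa\le1$, separate the instance and call SOLVE once. For larger $\kappa$, separate the instance and try each set of at most $\kappa-1$ additional terminals that leaves at least $q$ nonterminals. By Lemma 2.1 the smallest forest found is an optimum. This gives both time bounds.

It remains to bound the size of the numbers. After the first shift, the costs of edges leaving nonterminals are nonnegative and never increase. The costs of edges leaving terminals stay within their original range. The numbers in one call to SELECT are sums of polynomially many integer multiples of the $z_i$ and of $1$. They have a common denominator that is a product of at most $n$ weights. So all numbers have length polynomial in the length of the input. □

## 5. Degree-Constrained Directed Spanning Trees.

This section returns to spanning trees. Since edges have been reversed, the children of $v$ correspond to the tree edges entering $v$.

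**Theorem 5.1.** Let a directed graph have integer costs, and let $v$ be any vertex. A smallest spanning tree rooted at $r$ in which $v$ has exactly $q$ children can be found, if one exists, in strongly polynomial time $O(n^5(q+1)^2)$.

**Proof.** The case $v=r$ is solved in [GT], so assume $v\ne r$ and $q\le n-1$. Add expensive edges to make the graph complete. Form an instance of the forest problem with $K=\{v\}$, in which the edges entering $v$ are missing. For each $x\in V-v$, subtract $c(x,v)$ from the costs of the remaining edges leaving $x$.

Take a feasible forest with no missing edge, and direct its open vertices to $v$. Since $v$ leads to $r$, this gives a spanning tree in which $v$ has $q$ children. Every such tree arises in this way. The cost of the tree exceeds the modified cost of the forest by the constant $\sum_{x\in V-v}c(x,v)$. Now apply Theorem 4.1. □

Next let each edge be red or green. A set of vertices *covers* the green edges if it contains an end of each.

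**Theorem 5.2.** Let a directed graph have integer costs, and suppose $k\ge1$ vertices cover its green edges. A smallest spanning tree rooted at $r$ with exactly $q$ green edges can be found, if one exists, in time $O(m)+n^{O(k)}$. For fixed $k$ the algorithm is strongly polynomial.

**Proof.** Among parallel edges of one color keep only a smallest. Find a cover $H$ of size $k$ by enumeration. By adding expensive edges, assume that all red edges are present and that every $x\in V-H$ has a green edge into $H$. Let $\gamma(x)$ be a smallest green edge leaving such an $x$.

For each set $\Gamma$ of at most $2k$ green edges with distinct tails, form the following instance. The terminals are $(H-r)\cup t(\Gamma)$. The edges are those of $\Gamma$ and the red edges with tails outside $t(\Gamma)$; all others are missing. Subtract $c(\gamma(x))$ from the edges leaving each nonterminal $x$. Require $q-|\Gamma|$ open vertices, and skip $\Gamma$ if this number is out of range.

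A feasible forest with no missing edge contains $\Gamma$. Adding $\gamma(x)$ for each open $x$ gives a spanning tree with $q$ green edges, since every vertex of $H$ leads to $r$. The cost of this tree is the modified cost of the forest plus $\sum_{x\in W}c(\gamma(x))$. We solve every instance and return the smallest tree obtained.

To see that this is correct, let $T$ be a desired tree. Let $Q$ be the union of its paths from $H$ to $r$, and let $\Gamma$ be the set of green edges of $Q$. At most $k$ edges of $Q$ leave $H$. Every edge of $Q$ entering $H$ is the first such edge on the path from some vertex of $H$, so there are at most $k$ of these as well. Thus $|\Gamma|\le2k$.

Deleting the green edges of $T-Q$ leaves a feasible forest for this $\Gamma$. The tree built from that forest costs no more than $T$. Finally, there are $n^{O(k)}$ instances, each with at most $3k$ terminals. □

We close the section with the reason that the method for the root does not extend. That method returns a minimum spanning tree for the costs obtained by adding one constant to all green edges [GT, Section 7]. It can therefore reach only those degrees whose optimum cost lies on the lower convex hull of the optimum costs.

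**Lemma 5.1.** For any integers $\alpha_0,\dots,\alpha_d$ there is a graph on $d+2$ vertices, with a vertex $v\ne r$, in which a smallest tree giving $v$ exactly $q$ children costs $\alpha_q$, for $q=0,\dots,d$.

**Proof.** Take vertices $v$ and $x_0,\dots,x_d$, with $x_d=r$. Choose an integer $M>\max_i\alpha_i-\min_i\alpha_i$. For $i<d$, include the edge $(x_i,x_{i+1})$ of cost $0$ and the edge $(x_i,v)$ of cost $-M$. For $i\le d$, include $(v,x_i)$ of cost $\alpha_i+iM$.

In a tree containing $(v,x_i)$, the children of $v$ can be any subset of $\{x_0,\dots,x_{i-1}\}$, and no other set. With $q$ children such a tree costs $\alpha_i+(i-q)M$. Over $i\ge q$ this is smallest at $i=q$. □

## 6. Connections with a Prescribed Number of Edges.

This section gives two further consequences of Theorem 4.1. In each, a graph with integer edge costs is given, together with a vertex $r$, a set of $\kappa$ terminals and an integer $\ell$.

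**Corollary 6.1.** Let $\kappa$ be fixed. In an undirected graph, a smallest acyclic set of exactly $\ell$ edges that connects the terminals to $r$ can be found, if one exists, in strongly polynomial time.

**Proof.** Replace each edge by two opposite edges and take $q=n-\ell$. The feasible forests with no missing edge are orientations of the required sets, and every required set has such an orientation. □

**Corollary 6.2.** Let $\kappa$ be fixed. In a directed graph, a smallest set of exactly $\ell$ edges that contains a path from each terminal to $r$ can be found, if one exists, in strongly polynomial time.

**Proof.** Form an instance with the same terminals and root. Its nonterminals are the $m$ edges of the graph and one extra vertex $d$. Join each terminal, at cost $0$, to the edges leaving it. Join each edge $f$, at cost $c(f)$, to the edges leaving its head, to $d$, and to $r$ if its head is $r$. No edge leaves $d$. Take $q=m-\ell+1$.

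The nonterminal tails of a feasible forest with no missing edge form a required set of the same cost. Conversely, a required set contains a tree directed to $r$ that spans the terminals. Direct each terminal and each edge of this tree to the next tree edge, or to $r$ if there is none. Direct the other edges of the set to $d$. This is a feasible forest of the same cost. □

Equivalently, Corollary 6.2 finds a heaviest set of $m-\ell$ edges whose deletion leaves $r$ reachable from the terminals. Some restriction on $\kappa$ is needed unless P = NP, since deciding whether the required set exists is the unweighted directed Steiner tree problem.
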